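# The Value of Noisy Sensors in Drone-Orchestrated Learning of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the best accuracy that a drone can reach when it trains a neural network (NN) with devices whose sensors have different noise levels. For ReLU classifiers of any depth, in a fixed input dimension and with an unknown input distribution, the minimax excess loss is bounded above and below in terms of one explicit effective dataset size. The two bounds differ only in constants, one of which enters an exponent. They hold for all dataset sizes, noise levels, and drone trajectories, and the upper bound needs only one packet from each device. At a fixed noise level, $m$ samples give the optimal loss $m^{-\Theta(1/\ln\ln m)}$, so no algorithm averages the noise out at a polynomial rate. However, the same samples *multiply* the value of $n\ll m$ clean samples by $(m/n)^{\Theta(1/\ln\ln(m/n))}$. For a single neuron, the constant in this exponent is exactly $2\ln(3+2\sqrt2)$. As a consequence, any flight plan that adds up per-device scores can lose a polynomial factor in accuracy.

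## I. Introduction

A drone can orchestrate collaborative learning among devices that have no access to a base station. These devices differ in how much data they hold and in how noisy their sensors are. A drone with a limited battery cannot serve all of them, so its flight plan depends on a basic question: how much is a given collection of noisy datasets worth?

Boloursaz Mashhadi *et al.* [1] raised this question by adding Gaussian input noise to the packet error analysis of [2]. For federated averaging on a strongly convex loss, their bound has a noise term proportional to $D^{-2}\sum_i D_i(1-e_{i,t})\sigma_i^2$. Here $D_i$, $\sigma_i$, and $e_{i,t}$ are the dataset size, noise level, and packet error rate of device $i$, and $D=\sum_iD_i$. This form suggests that sensor noise averages out like $1/D$ and that devices contribute additively. Later works [3], [4] also study the effect of sensing noise on gradient-based training. Such analyses do not determine what the best algorithm can achieve for an actual NN.

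The closest statistical results concern errors-in-variables regression [5], [6]. For functions of one variable with kinks at known positions, Butucea and Taupin [6] place smooth weights between the kinks. With a single Gaussian noise level and possibly unbounded inputs, they obtain the squared error $\exp(-c(\ln D)^s)$ for every $s<1/2$, without a matching lower bound. Delaigle and Meister [7] pool unequal noise levels frequency by frequency in nonparametric regression. Daras *et al.* [8] show that clean and noisy samples complement each other for Gaussian mixtures, where the noisy samples serve to reduce the dimension. For sparse recovery from data of two qualities, [9] gives sufficient conditions that are linear in the two sample sizes. To our knowledge, the optimal rate for ReLU classifiers with noisy inputs was unknown even for one noise level.

This paper gives a minimax characterization for every profile of dataset sizes and noise levels. Its contributions are the following.

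- We prove upper and lower bounds on the excess loss in terms of one effective dataset size, which is a minimum of geometric means. The lower bound applies to all learning protocols.
- We show that one received packet per device attains the upper bound, with no knowledge of where the kinks of the network are.
- We find the optimal rate for noisy data and show that noisy data multiply the value of clean data. For a single neuron we compute the exact exponent.
- We show that additive device scores can be polynomially suboptimal for flight planning. We also show that the multiplicative gain disappears when the input distributions of the devices are unrelated.

Section II describes the model and Section III states the main theorem. Section IV works out its consequences, and Section V concludes. The longer proofs are in the Appendix.

**Notations:** $\mathcal X=[-1,1]^M$, and $\lambda$ is the uniform probability measure on $\mathcal X$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\lambda$. For a multi-index, $|\alpha|=\max_j|\alpha_j|$. The polynomials of degree at most $k$ in each variable form $\Pi_k$, and $E_k(b)=\min_{p\in\Pi_k}\|b-p\|_1$. We write $t_+=\max(t,0)$ and $\ln_+t=(\ln t)_+$. Positive constants $c,C$ may change from line to line. They depend only on $M$ and on the parameter $r$ of Section III.

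## II. System Model

We use the sensing and packet loss model of [1]. Device $i\in\{1,\dots,N\}$ holds $D_i$ samples $(\boldsymbol x+\sigma_i\boldsymbol z,\,y)$, and all samples are independent. The clean input $\boldsymbol x$ has an unknown law $P$ on $\mathcal X$, common to all devices. The label $y\in\{0,1\}$ satisfies

$$\Pr(y=1\mid \boldsymbol x)=\frac{e^{g(\boldsymbol x)}}{1+e^{g(\boldsymbol x)}},$$

where the logit $g$ is computed by an unknown NN. The noise $\boldsymbol z\sim\mathcal N(0,\boldsymbol I)$ is independent of $(\boldsymbol x,y)$, and $\sigma_i\ge0$ is known. A trained logit $\hat g$ is judged by its cross-entropy on clean inputs,

$$F(\hat g)=\mathbb E\big[\ln(1+e^{\hat g(\boldsymbol x)})-y\,\hat g(\boldsymbol x)\big].$$

Devices communicate only with the drone. In round $t=1,\dots,T$, the packet of device $i$ is lost independently with probability $e_{i,t}$, which can be any function of the drone and device positions. The trajectory and the losses are independent of the data. Let $\mathcal S$ be the set of devices that are heard at least once, and define

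$$R(\mathcal S)=\inf_{\hat g}\ \sup_{P,g}\ \mathbb E\big[F(\hat g)-F(g)\big].\tag{1}$$

The infimum is over all randomized estimators with full access to the datasets in $\mathcal S$. Given the packet losses, the output of every protocol is such an estimator. Hence no protocol can beat $R(\mathcal S)$.

## III. Optimal Accuracy and Trajectory Optimization

A *continuous selection* from a finite list of affine functions, called pieces, is a continuous function on $\mathcal X$ that equals one of the pieces at each point. Every continuous selection can be written as a maximum of minima of pieces [10]. In particular, a list has only finitely many continuous selections.

Fix $r\in(0,1/2]$. We call $g$ *$r$-regular* if it is a continuous selection from at most $1/r$ distinct pieces such that:

- each piece has a coefficient vector of Euclidean norm at most $1/r$;
- each piece equals $g$ on some ball of radius $r$ in $\mathcal X$;
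- every other continuous selection $h$ from the same list satisfies $\|h-g\|_\infty\ge r$.

Every ReLU network, of any width and depth, is $r$-regular for all small $r$. To see this, list the pieces that it uses on open sets. The supremum in (1) is taken under the following assumptions.

I) The law $P$ has a density of at least $r$ with respect to $\lambda$.

II) The logit $g$ lies in a known set $\mathcal G$ of $r$-regular functions, for example those computed by a given architecture.

III) For some non-affine $g_0$, the set $\mathcal G$ contains $g_0+\delta$ for all $0\le\delta\le r$. In other words, the output bias is trainable.

For integers $k\ge0$, let

$$V(k)=1+\sum_{i\in\mathcal S}D_i\,(1+\sigma_i^2k)^{-k}.$$

As the proofs will show, $V(k)$ measures how many clean samples the data are worth for estimating moments of degree about $k$. For $\tau>0$, define the *effective dataset size*

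$$A_\tau(\mathcal S)=\min_{k\ge1}\ e^{\tau k}\prod_{j\ge k}V(j)^{\frac{k}{j(j+1)}}.\tag{2}$$

The exponents in each product sum to one, so $1\le A_\tau(\mathcal S)\le e^\tau V(0)$.

**Theorem 1.** *Under assumptions I–III, there are positive constants $c,C,\tau_0,\tau_1$, depending only on $M$ and $r$, such that for all $\mathcal S$, all dataset sizes, and all noise levels,*

$$\frac{c}{A_{\tau_1}(\mathcal S)}\ \le\ R(\mathcal S)\ \le\ \frac{C}{A_{\tau_0}(\mathcal S)}.$$

*Algorithm 1 attains the upper bound and satisfies $\mathbb E\|\hat g-g\|_\infty^2\le C/A_{\tau_0}(\mathcal S)$.*

*Proof.* See Appendices A–C. ∎

The geometric mean comes from an uncertainty principle. To learn one piece of the network, an estimator must look only at inputs in that linear region. A weight function confined to a region has components of every degree, and their possible decay is limited by a logarithmic sum. Noisy devices estimate the large components of low degree. Cleaner devices then need to estimate only the small components of high degree.

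### A. Learning with one packet per device

For $\alpha\in\mathbb N_0^M$, define

$$T_\alpha(\boldsymbol x)=\prod_j\cos\big(\alpha_j\arccos(x_j/2)\big),\qquad H_{\alpha,\sigma}(\boldsymbol w)=\mathbb E\,T_\alpha(\boldsymbol w+\sqrt{-1}\,\sigma\boldsymbol z).$$

Both are real polynomials. For $l\in\{0,1\}$, let $\mu_{l,\alpha}(P,g)=\mathbb E[\mathbf 1_{y=l}T_\alpha(\boldsymbol x)]$. Set $q=\max(44,M)$ and $K=\lceil4\ln^2(e(1+D))\rceil$.

> **Algorithm 1: Noise-aware moment aggregation**
>
> 1. For $l\in\{0,1\}$ and $|\alpha|\le K$, device $i$ computes the sum $s_{i,l,\alpha}$ of $\mathbf 1_{y=l}H_{\alpha,\sigma_i}(\boldsymbol w)$ over its samples $(\boldsymbol w,y)$. It sends these numbers in every round.
> 2. The drone sets $\hat\mu_{l,\alpha}=0$ for $|\alpha|>K$. Otherwise, with $k=q|\alpha|$, it sets
> $$\hat\mu_{l,\alpha}=\frac1{V(k)}\sum_{i\in\mathcal S}(1+\sigma_i^2k)^{-k}s_{i,l,\alpha}.$$
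> 3. With $A=A_{\tau_0}(\mathcal S)$, it forms the norm
> $$\|\mu\|_*=\sum_{l,\alpha}\gamma_\alpha|\mu_{l,\alpha}|,\qquad \gamma_\alpha=e^{-\sqrt{|\alpha|}/2}\min\Big\{1,\sqrt{V(q|\alpha|)/A}\Big\}.$$
> 4. It chooses $(\hat P,\hat g)$ satisfying I and II that minimizes $\|\mu(\hat P,\hat g)-\hat\mu\|_*$ to within $A^{-1/2}$, and outputs $\hat g$.

The choice in step 4 can be made measurable by searching a countable dense set of moment sequences. The unbiased correction $H_{\alpha,\sigma}$ is classical [11], step 2 follows the pooling idea of [7], and step 4 is in the spirit of the denoised method of moments [12].

### B. Trajectory optimization

A trajectory misses device $i$ with probability $\epsilon_i=\prod_te_{i,t}$. By Theorem 1, the average of $R(\mathcal S)$ over the packet losses lies between $cJ_{\tau_1}$ and $CJ_{\tau_0}$, where

$$J_\tau=\sum_{\mathcal S}\frac{\prod_{i\in\mathcal S}(1-\epsilon_i)\prod_{i\notin\mathcal S}\epsilon_i}{A_\tau(\mathcal S)}.$$

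This is an algorithm-independent counterpart of the asymptotic trajectory loss of [1], valid for stationary and moving devices. It depends on the trajectory only through the probabilities of reaching each device once.

## IV. Examples and Analysis

### A. Sensor noise effects

Suppose that $\mathcal S$ holds $n\ge0$ clean samples and $m\ge1$ samples of noise level $\sigma>0$. Put $\Lambda=\ln\big(1+\frac m{n+1}\big)$.

**Corollary 1.** *Uniformly in $n$, $m$, and $\sigma$,*

$$\frac c{n+1}\exp\Big(-\frac{C\Lambda}{\ln(2+\sigma^2\Lambda)}\Big)\le R(\mathcal S)\le\frac C{n+1}\exp\Big(-\frac{c\Lambda}{\ln(2+\sigma^2\Lambda)}\Big).$$

*If $\sigma^2\Lambda\le\tau_0^2/4$, then $R(\mathcal S)=\Theta(1/(1+n+m))$.*

*Proof.* See Appendix D. ∎

With $n=0$, noise costs only a constant factor while $\sigma^2\ln m$ is small. For fixed $\sigma$ and growing $m$, the optimal loss becomes $m^{-\Theta(1/\ln\ln m)}$. With $n>0$, the benefits of the two datasets multiply.

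For the simplest network, the exponent can be found exactly.

**Theorem 2.** *Let $M=1$ and $\mathcal G=\{\max(x,0)+\delta:0\le\delta\le r\}$. For fixed $\sigma>0$, as $\Lambda\to\infty$ and uniformly in $n$,*

$$R(\mathcal S)=\frac1{n+1}\exp\Big(-\big(2\ln(3+2\sqrt2)+o(1)\big)\frac\Lambda{\ln\Lambda}\Big).$$

*Proof.* See Appendix E. ∎

### B. Device selection effects

**Corollary 2.** *Fix $\sigma>0$. There is $\xi>0$ such that the following holds for all large $n$. Let devices 1 and 2 hold $n$ clean samples each, and let device 3 hold a suitable number of samples of noise level $\sigma$. Then*

$$R(\{1\})\le n^{-\xi}R(\{3\}),\qquad R(\{2,3\})\le n^{-\xi}R(\{1,2\}).$$

*Proof.* Give device 3 a total of $m=\lceil n^{\varepsilon\ln\ln n}\rceil$ samples. For both $\{3\}$ and $\{2,3\}$, we have $\Lambda/\ln(2+\sigma^2\Lambda)=(\varepsilon+o(1))\ln n$. Take $\varepsilon=1/(2C)$, with $C$ from Corollary 1. Then $R(\{3\})\ge n^{-1/2-o(1)}$ and $R(\{2,3\})\le n^{-1-c\varepsilon+o(1)}$. By Theorem 1, $R(\{1\})$ and $R(\{1,2\})$ are $\Theta(1/n)$. ∎

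Suppose that the drone can reach device 1 or device 3, but not both. If it has no other data, it should fly to device 1. If it has already heard device 2, it should fly to device 3. A sum of per-device scores ranks the two options identically in both cases, so it loses a factor $n^\xi$ in one of them.

### C. Non-identical input distributions

Now let each device have its own unknown input law satisfying assumption I. Let $R'(\mathcal S)$ be the corresponding minimax excess loss, for any test law satisfying assumption I.

**Theorem 3.** *For every nonempty $\mathcal S$,*

$$\frac c{\sum_{i\in\mathcal S}A_{\tau_1}(\{i\})}\le R'(\mathcal S)\le\frac C{\max_{i\in\mathcal S}A_{\tau_0}(\{i\})}.$$

*Proof.* See Appendix C. ∎

Thus the values of the devices at most add up in this case. For the devices in Corollary 2, $R'(\{2,3\})=\Theta(1/n)$, which is polynomially worse than with a shared input law.

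## V. Conclusions

We have characterized the minimax accuracy of learning ReLU classifiers from sensors of unequal quality. Noisy data alone give a rate slower than every power of the sample size, but they multiply the value of clean data. A drone should therefore evaluate sets of devices jointly.

The results assume binary labels, a correctly specified model, and known noise levels. The constants and the packet size grow quickly with $M$, and we make no claim that step 4 of Algorithm 1 is computationally practical. The exact constant in the exponent remains open beyond the setting of Theorem 2.

## Appendix

### A. Preliminaries

For a nondecreasing sequence $L\ge0$, define

$$I[L]=\sum_{k\ge1}\frac{L(k)}{k(k+1)}=\int_0^\infty\frac{dt}{\min\{k\ge1:L(k)>t\}}.$$

The two expressions agree because $\sum_{j\ge k}\frac1{j(j+1)}=\frac1k$. They give $I[1]=1$ and, for positive integers $k$ and $p$,

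$$L(k)\le kI[L],\qquad I[L(p\,\cdot)]\le pI[L],\qquad I[L(\lfloor\cdot/2\rfloor)]=I[L]/2.\tag{3}$$

In the last identity, the sequence is taken to be zero at $k=1$. We also have

$$I\big[\ln_+(A_\tau/V)\big]=\tau.\tag{4}$$

Indeed, (2) says that every tail sum $\sum_{j\ge k}\frac{\ln(A_\tau/V(j))}{j(j+1)}$ is at most $\tau$, with equality for some $k$. Since $V$ is nonincreasing, the largest tail sum is the sum of the positive terms.

We use two classical facts. The first is Nikolskii's inequality: on any axis-parallel box, the maximum of $|p|$ for $p\in\Pi_k$ is at most $(k+1)^{2M}$ times its average. The second is Parseval's identity for Hermite polynomials: if $\sigma>0$, $\psi$ is bounded or a polynomial, and $f(\boldsymbol x)=\mathbb E\psi(\boldsymbol x+\sigma\boldsymbol z)$, then

$$\mathbb E\,\psi(\boldsymbol x+\sigma\boldsymbol z)^2=\sum_{\beta\in\mathbb N_0^M}\frac{\sigma^{2(\beta_1+\dots+\beta_M)}}{\beta!}\big(\partial^\beta f(\boldsymbol x)\big)^2.\tag{5}$$

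Finally, every $r$-regular function is $(1/r)$-Lipschitz and bounded by $C$. Put $\rho_1=r^2/(16\sqrt M)$. If $h$ is $(2/r)$-Lipschitz and $\|h\|_\infty\ge r/2$, then

$$|h|\ge r/4\ \text{ on some ball of radius }\rho_1\text{ in }\mathcal X.\tag{6}$$

### B. Proof of the upper bound in Theorem 1

In this part, $A=A_{\tau_0}(\mathcal S)$ and $L(k)=\frac12\ln_+(A/V(qk))$, where $\tau_0\le1$ is chosen below. Then $\gamma_\alpha=e^{-L(|\alpha|)-\sqrt{|\alpha|}/2}$. By (3) and (4), $I[L]\le q\tau_0/2$.

**Lemma 1.** $\mathbb E\|\hat\mu-\mu(P,g)\|_*^2\le C/A$.

*Proof.* Rotation invariance of the complex Gaussian gives $\mathbb E_{\boldsymbol z}H_{\alpha,\sigma}(\boldsymbol x+\sigma\boldsymbol z)=T_\alpha(\boldsymbol x)$.

Let $t_k(x)=\cos(k\arccos(x/2))$, with $|x|\le1$ and $1\le b\le k$. On the complex disc of radius $b/(2k)$ around $x$, the derivative of $\arccos(\cdot/2)$ has modulus less than one. Hence $|t_k|\le e^{b/2}$ on this disc, and Cauchy's estimate gives $|t_k^{(b)}(x)|\le(4k)^b$. Since $k^b/b!\le e^b\binom kb$,

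$$\sum_{b=0}^k\frac{\sigma^{2b}\,t_k^{(b)}(x)^2}{b!}\le\sum_{b=0}^k\binom kb(16e\sigma^2k)^b\le(1+44\sigma^2k)^k.$$

By (5), it follows that

$$\mathbb E\,H_{\alpha,\sigma}(\boldsymbol x+\sigma\boldsymbol z)^2\le(1+44\sigma^2|\alpha|)^{M|\alpha|}\le(1+\sigma^2q|\alpha|)^{q|\alpha|}.\tag{7}$$

This also holds for $\sigma=0$. Let $|\alpha|\le K$ and $v=V(q|\alpha|)$. Since $|\mu_{l,\alpha}|\le1$, the estimate $\hat\mu_{l,\alpha}$ has bias at most $1/v$. By (7), its variance is at most $(v-1)/v^2$. Its mean squared error is therefore at most $1/v$. Minkowski's inequality gives

$$\big(\mathbb E\|\hat\mu-\mu\|_*^2\big)^{1/2}\le\frac2{\sqrt A}\sum_\alpha e^{-\sqrt{|\alpha|}/2}+2\sum_{|\alpha|>K}e^{-\sqrt{|\alpha|}/2}.$$

The last sum is at most $Ce^{-\sqrt K/4}\le C/\sqrt A$, because $A\le e(1+D)$. ∎

Next we build weights supported inside a linear region. The use of such weights is due to [6]. We adapt them to the noise profile through the classical convolution construction [13].

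**Lemma 2.** *Let $\rho>0$ depend only on $M$ and $r$, and let $\tau_0$ be small enough in terms of $M$ and $\rho$. For each ball $B\subset\mathcal X$ of radius $\rho$, there is a function $\varphi\ge0$ supported in $B$ with the following properties.*

*(a) For every affine $d$, we have $\int\varphi d^2\,d\lambda\ge c\|d\|_\infty^2$.*

*(b) Let $d,\ell$ be affine, with $\|d\|_\infty\le1$ and with the coefficients of $\ell$ of norm at most $1/r$. Then $\varphi\,d\,e^{\ell}=\sum_\alpha c_\alpha T_\alpha$ on $\mathcal X$, where $|c_\alpha|\le C\gamma_\alpha$.*

*Proof.* Write $x_j=2\cos\theta_j$ with $\theta_j\in[0,\pi]$. Let $\boldsymbol\theta^0$ correspond to the center of $B$, and put $s=\rho/(2\sqrt M)$. Let $\chi$ be the density of a sum of independent centered uniform variables with the following half-widths:

- $s/2$;
- $e/j^2$ for each $j\ge j_0$, where $j_0$ is chosen so that these sum to at most $s/4$;
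- $e/k_j$ for each $j\ge1$ for which $k_j=\min\{k\ge1:L(2k)\ge j\}$ exists.

The last group sums to at most $eI[L(2\,\cdot)]\le2eI[L]$. Choose $\tau_0$ so that this is at most $s/4$. Then $I[L]\le1/2$, and $\chi$ is supported in $[-s,s]$. Hence $\varphi(\boldsymbol x)=\prod_j\chi(\theta_j-\theta_j^0)$ is supported in $B$.

Because of the first uniform variable, $\varphi$ is an average of functions $s^{-M}\mathbf 1_Q$, where $Q\subset B$ is a box with sides of length at least $s$. This proves (a).

A uniform variable of half-width $e/k$ has a characteristic function of modulus at most $1/e$ at all frequencies of modulus at least $k$. Extend $\varphi$ to a function of $\boldsymbol\theta$ that is even and $2\pi$-periodic in each variable. Counting the factors $1/e$ shows that its Fourier coefficient at $\alpha\in\mathbb Z^M$ is at most $Ce^{-L(2|\alpha|)-\sqrt{|\alpha|}}$.

As a function of $\boldsymbol\theta$, the product $de^\ell$ is entire and bounded by $C$ for $|\mathrm{Im}\,\theta_j|\le4$. Its coefficient at $\beta$ is therefore at most $Ce^{-4|\beta|}$.

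Now convolve the two coefficient sequences. The terms with $|\beta|\le|\alpha|/2$ contribute at most $C\gamma_\alpha$. The other terms contribute at most $Ce^{-|\alpha|}$, which is at most $C\gamma_\alpha$ because $L(k)\le k/2$ for $k\ge1$. The resulting series converges absolutely. By evenness it is a series in the $T_\alpha$, which proves (b). ∎

**Lemma 3.** *Let $(P,g)$ and $(P',g')$ satisfy I and II, and put $\Delta=\|\mu(P,g)-\mu(P',g')\|_*$. Then $\|g-g'\|_\infty\le C\Delta$.*

*Proof.* There are at most $r^{-2}$ hyperplanes on which two pieces of $g$, or two pieces of $g'$, agree. By comparing volumes, every ball of radius $\rho_1$ in $\mathcal X$ contains a ball $B$ of some radius $\rho(M,r)$ that avoids all of them. On $B$, the functions $g$ and $g'$ equal single pieces $\ell$ and $\ell'$. We fix $\tau_0$ by applying Lemma 2 with this $\rho$.

If $\ell\ne\ell'$, put $d=(\ell-\ell')/\|\ell-\ell'\|_\infty$ and consider

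$$\varphi(\boldsymbol x)\,d(\boldsymbol x)\big(\mathbf 1_{y=1}e^{-\ell'(\boldsymbol x)}-\mathbf 1_{y=0}\big).$$

Its mean under $(P',g')$ is zero. By assumption I and Lemma 2(a), its mean under $(P,g)$ is

$$\int\varphi\,d\,\frac{e^{\ell-\ell'}-1}{1+e^\ell}\,dP\ge c\|\ell-\ell'\|_\infty.$$

By Lemma 2(b), the two means differ by at most $C\Delta$. Hence

$$\|\ell-\ell'\|_\infty\le C_0\Delta.\tag{8}$$

Suppose first that $\|g-g'\|_\infty\ge r/2$. Choosing $B$ inside the ball given by (6) yields $\Delta\ge r/(4C_0)$. The claim follows because $g$ and $g'$ are bounded.

Now suppose that $\|g-g'\|_\infty<r/2$. We may assume $C_0\Delta<r/2$, since otherwise the claim is immediate. Every piece of $g'$ is active on a ball of radius $r\ge\rho_1$. By (8), it is within $C_0\Delta$ of a piece of $g$. Substitute these pieces of $g$ into the max–min formula for $g'$. This gives a continuous selection $h$ from the pieces of $g$, with $\|h-g'\|_\infty\le C_0\Delta$. Then $\|h-g\|_\infty<r$, so $h=g$ by regularity. ∎

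Step 4 of Algorithm 1 ensures that

$$\|\mu(\hat P,\hat g)-\mu(P,g)\|_*\le2\|\hat\mu-\mu(P,g)\|_*+A^{-1/2}.$$

Lemmas 1 and 3 now give $\mathbb E\|\hat g-g\|_\infty^2\le C/A$. The second derivative of $\ln(1+e^t)$ is at most $1/4$, so $F(\hat g)-F(g)\le\|\hat g-g\|_\infty^2/8$. This proves the upper bound. ∎

### C. Proof of the lower bound in Theorem 1, and of Theorem 3

Write $g=g_0$. For a function $u$ on $\mathcal X$, let $u_\alpha$ be its coefficients in the orthonormal tensor Legendre basis. Let $N_\sigma u$ be the density of the convolution of $u\lambda$ with $\mathcal N(0,\sigma^2\boldsymbol I)$.

**Lemma 4.** *For bounded $u$,*

$$\int\frac{(N_\sigma u)^2}{N_\sigma1}\le\sum_\alpha u_\alpha^2\,(1+\sigma^2|\alpha|)^{-|\alpha|}.$$

*Proof.* For $\sigma=0$ this is Parseval's identity. Otherwise, let $Z$ be the left side, let $\psi=N_\sigma u/N_\sigma1$, and let $f(\boldsymbol x)=\mathbb E\psi(\boldsymbol x+\sigma\boldsymbol z)$. Then $\psi$ is bounded, $f$ is entire, and

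$$Z=\langle f,u\rangle=\int\mathbb E\,\psi(\boldsymbol x+\sigma\boldsymbol z)^2\,d\lambda.$$

The $b$-th derivatives of the orthonormal Legendre polynomials are orthogonal for the weight $(1-x^2)^b\le1$. In degree $k\ge b$, the squared weighted norm is

$$\frac{(k+b)!}{(k-b)!}\ge b!\binom kbk^b.$$

Integrating (5) and applying this in each variable gives

$$Z\ge\sum_\alpha f_\alpha^2\prod_j(1+\sigma^2\alpha_j)^{\alpha_j}\ge\sum_\alpha f_\alpha^2(1+\sigma^2|\alpha|)^{|\alpha|}.$$

The lemma follows from the Cauchy–Schwarz inequality applied to $Z=\sum_\alpha f_\alpha u_\alpha$. ∎

The next lemma uses convex duality to find hard instances, in the spirit of [14]. We write $\mathsf H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ for the Hellinger distance.

**Lemma 5.** *For every $A\ge1$, at least one of the following holds.*

*(a) There is a function $a$ with $\|a\|_1=1$ such that $E_k(a)$ and $E_k(e^ga)$ are at most $\sqrt{V(k)/A}$ for all $k\ge1$.*

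*(b) For every $0<\delta\le c/\sqrt A$, there is a law $P'$ satisfying I such that the laws of the data in $\mathcal S$ under $(\lambda,g)$ and $(P',g+\delta)$ satisfy $\mathsf H^2\le C\delta^2A$.*

*Moreover, (b) implies $R(\mathcal S)\ge c/A$.*

*Proof.* Let $f_0=1/(1+e^g)$ and $f_1=e^gf_0$. Both lie in $[c,1]$. The set

$$U=\Big\{u:\ \|u\|_\infty\le1,\ \sum_\alpha V(|\alpha|)u_\alpha^2\le1\Big\}$$

is convex, symmetric, and weakly compact in $L^2(\lambda)$. Let $h(b)=\sup_{u\in U}\langle b,u\rangle$.

Suppose that $f_1\notin\sqrt A\,(U-e^gU)$. By separation, there is $a\in L^2(\lambda)$, normalized so that $\|a\|_1=1$, with

$$\sqrt A\,\big(h(a)+h(e^ga)\big)<\langle a,f_1\rangle\le1.$$

By the Hahn–Banach theorem, $E_k(b)$ is the supremum of $\langle b,u\rangle$ over $u\perp\Pi_k$ with $\|u\|_\infty\le1$. Every such $u$ lies in $\sqrt{V(k)}\,U$. Thus $E_k(b)\le\sqrt{V(k)}\,h(b)$, and (a) holds.

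Otherwise, $f_1=\sqrt A\,(v_1-e^gv_0)$ with $v_0,v_1\in U$. Put

$$f_0'=f_0+(1-e^{-\delta})\sqrt A\,v_0,\qquad f_1'=f_1+(e^\delta-1)\sqrt A\,v_1.$$

Then $f_1'=e^{g+\delta}f_0'$. If $\delta\sqrt A$ is at most a small constant, then $|f_l'-f_l|\le f_l/4$. After normalization, $(f_0',f_1')$ is a joint density of $(\boldsymbol x,y)$ with logit $g+\delta$ and input density at least $3/5$.

Normalization at most doubles the Hellinger distance to a probability density. For one sample at device $i$, we therefore have

$$\mathsf H^2\le4\sum_l\int\frac{\big(N_{\sigma_i}(f_l'-f_l)\big)^2}{N_{\sigma_i}f_l}\le C\delta^2A\sum_{l,\alpha}(v_l)_\alpha^2\,(1+\sigma_i^2|\alpha|)^{-|\alpha|},$$

by Lemma 4. The squared Hellinger distance is subadditive over independent samples. Summing over samples and using $v_l\in U$ proves (b).

Finally, take $\delta=c'/\sqrt A\le r$, with $c'$ so small that $\mathsf H\le1/2$. No test can then distinguish the two models with a sum of error probabilities below $1/2$. Their class probabilities differ by at least $c\delta$ in $L^2(\lambda)$. By Pinsker's inequality, the excess loss of any predictor is at least $2r$ times the squared $L^2(\lambda)$ error of its class probability. Applying the testing bound to the test that picks the nearer model gives $R(\mathcal S)\ge c\delta^2$. ∎

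To exclude alternative (a), we need a quantitative form of Beurling's quasianalyticity theorem [15]. A related estimate in [16] assumes a convexity property that our sequences need not have, so we give a direct proof.

**Lemma 6.** *Let $B\subset\mathcal X$ be a ball of radius $\rho_1$, and let $\|b\|_1=1$. Suppose that $L\ge0$ is nondecreasing, and that both $E_k(b)$ and $\|b\mathbf 1_B\|_1$ are at most $e^{-L(k)}$ for all $k\ge1$. Then $I[L]\le C$.*

*Proof.* Write $x_j=\cos\theta_j$, and let $\boldsymbol\theta^0$ correspond to the center of $B$. Let $Q_s$ be the image of $\boldsymbol\theta^0+[-s,s]^M$, and put $s_0=\rho_1/\sqrt M$. Then $Q_{s_0}\subset B$, and $Q_s=\mathcal X$ for $s\ge\pi$. For $s\ge s_0$, the set $Q_s$ is a box of measure at least $c$.

Let $k_j=\min\{k\ge1:L(k)\ge2^j\}$, and fix a finite range $0\le j\le J$ in which these exist. (If there is none, then $I[L]\le1$.) Call $j$ *good* if $2^j\ge C_1\ln(2k_j)$, where $C_1$ is a large constant.

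Take a good $j$, and write $w=2^j$, $k=k_j$, and $\eta_j=\min\{w/(Mk),s_0\}$. We claim that, for an absolute constant $\varepsilon>0$ and all $s\ge s_0$,

$$\|b\mathbf 1_{Q_s}\|_1\le e^{-w}\quad\Longrightarrow\quad\|b\mathbf 1_{Q_{s+\varepsilon\eta_j}}\|_1\le e^{-w/2}.\tag{9}$$

Choose $p\in\Pi_k$ with $\|b-p\|_1\le e^{-w}$. For large $C_1$, we have $w\ge8$, and Nikolskii's inequality gives $|p|\le e^{w/8}$ on $\mathcal X$ and $|p|\le e^{-7w/8}$ on $Q_s$.

For a real vector $\boldsymbol v$ of maximum norm one, let $f(t)=p(\cos(\boldsymbol\theta^0+t\boldsymbol v))$. This function has exponential type at most $Mk$, so $|f(t)|\le e^{w/8+Mk|\mathrm{Im}\,t|}$. It is therefore bounded by $e^{9w/8}$ on the disc $|t-s|\le\eta_j$, and by $e^{-7w/8}$ on the slit $[s-\eta_j,s]$.

For small $\varepsilon$, the slit has harmonic measure at least $7/8$ in the slit disc, as seen from any point of $(s,s+\varepsilon\eta_j]$. Since $\ln|f|$ is subharmonic, at these points

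$$\ln|f|\le-\frac78\cdot\frac{7w}8+\frac18\cdot\frac{9w}8=-\frac{5w}8.$$

This holds for every $\boldsymbol v$, and $e^{-5w/8}+e^{-w}\le e^{-w/2}$. The claim (9) follows.

Start with $s=s_0$ and descend from $j=J$ to $j=0$. Apply (9) when $j$ is good, and keep $s$ unchanged otherwise. At the end, $\|b\mathbf 1_{Q_s}\|_1\le e^{-1/2}<1$, so $s<\pi$. Hence $\sum_{j\text{ good}}\eta_j\le\pi/\varepsilon$. For the other indices, $k_j>\frac12e^{2^j/C_1}$, so their ratios $2^j/k_j$ have a bounded sum. Together,

$$\sum_{j\le J}\min\{2^j/k_j,\,1\}\le C_2.$$

If $2^j/k_j\ge2^i$ for an integer $i\ge0$, then each of the indices $j-i,\dots,j$ contributes one to this sum. Thus every ratio is at most $2^{C_2+1}$, and $\sum_{j\le J}2^j/k_j\le C_22^{C_2+1}$ for every $J$.

Finally, $L(k)\le1+\sum_j2^j\mathbf 1_{k\ge k_j}$, which gives $I[L]\le1+\sum_j2^j/k_j\le C$. ∎

*Completion of the lower bound.* Let $A=A_{\tau_1}(\mathcal S)$ and $L=\frac12\ln_+(A/V)$, so that $I[L]=\tau_1/2$ by (4). We show that alternative (a) of Lemma 5 forces $I[L]\le C$, with $C$ independent of $\tau_1$. For large $\tau_1$, alternative (b) must then hold, and the lower bound follows.

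Under (a), we have $E_k(a)\le e^{-L(k)}$ and $E_k(e^ga)\le Ce^{-L(k)}$. Take a piece $\ell$ of $g$, and put

$$b=(e^g-e^\ell)a,\qquad \tilde L(k)=\min\{L(k),\tfrac k2\ln k\}.$$

The function $b$ vanishes on a ball $B$ of radius $\rho_1$. Since $g$ is not affine, regularity gives $\|g-\ell\|_\infty\ge r$. By (6), $|e^g-e^\ell|\ge c$ on another ball $B'$ of radius $\rho_1$. The Taylor polynomial of degree $k$ approximates $e^\ell$ uniformly to within $Ck^{-k/2}$. For some constant $C_3\ge0$, we therefore have

$$\|a\mathbf 1_{B'}\|_1\le e^{C_3}\|b\|_1,\qquad E_{2k}(b)\le e^{C_3-\tilde L(k)}.$$

Write $\|b\|_1=e^{-t}$. Apply Lemma 6 to $a$ on $B'$, and to $b/\|b\|_1$ on $B$. Using the last identity in (3) for the second application, we obtain

$$I\big[\min\{\tilde L,(t-C_3)_+\}\big]\le C,\qquad I\big[(\tilde L-t-C_3)_+\big]\le C.$$

If $b=0$, then $t=\infty$ and only the first application is needed. The two sequences in brackets sum to at least $\tilde L-2C_3$, so $I[\tilde L]\le C_4$.

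By (3), $\tilde L(k)\le C_4k$. Hence $\tilde L(k)=L(k)$ for all $k\ge k_*=\lceil e^{2C_4}\rceil+1$. For smaller $k$, we have $L(k)\le L(k_*)\le C_4k_*$. Thus $I[L]\le C_4(1+k_*)$, as required. ∎

*Proof of Theorem 3.* For the upper bound, run Algorithm 1 on the best single device. Its guarantee is in the supremum norm, so it applies to every test law.

For the lower bound, we have just shown that alternative (b) holds for each singleton $\{i\}$, with $A=A_{\tau_1}(\{i\})$. Use a separate perturbed input law at each device, with the common shift $\delta=c'\big(\sum_iA_{\tau_1}(\{i\})\big)^{-1/2}$. For small $c'$, the squared Hellinger distances sum to at most $1/4$. The testing argument of Lemma 5 gives $R'(\mathcal S)\ge c\delta^2$. ∎

### D. Proof of Corollary 1

Let $\Psi(k)=k\ln(1+\sigma^2k)$ and $W(k)=\ln(V(k)/(n+1))$. Then $W\le\Lambda$ and

$$(\Lambda-\Psi)_+\le W\le(\Lambda-\Psi)_++\ln2.$$

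Put $x=\ln(A_\tau/(n+1))$, and let the real number $\kappa>0$ solve $\Psi(\kappa)=\Lambda/2$. Taking $k=1$ and $k=\lceil2\kappa\rceil$ in (2) gives

$$x\le\min\{\tau+\Lambda,\ \tau(2\kappa+1)+\ln2\}.$$

Let $x'=\min\{\Lambda/2,\tau\kappa\}$. The sequence $(x'-W)_+$ vanishes for $k\le\kappa$, so $I[(x'-W)_+]\le x'/\kappa\le\tau$. By (4), $x\ge x'$.

It remains to estimate $\kappa$. The number $u=\sigma^2\kappa$ solves $u\ln(1+u)=\sigma^2\Lambda/2$. If $\sigma^2\Lambda\le1$, then $\kappa\ge\Lambda/\sqrt2$. Otherwise, $u=\Theta(\sigma^2\Lambda/\ln(2+\sigma^2\Lambda))$. In both cases, $\min\{\Lambda,\kappa\}=\Theta(\Lambda/\ln(2+\sigma^2\Lambda))$. Theorem 1 gives the first claim.

For the second claim, splitting the sum at $k=\sqrt\Lambda/\sigma$ gives

$$I[\Lambda-W]\le\sum_{k\ge1}\frac{\min\{\Lambda,\sigma^2k^2\}}{k(k+1)}\le2\sigma\sqrt\Lambda\le\tau_0.$$

Hence $A_{\tau_0}\ge1+n+m$, while $A_{\tau_1}\le e^{\tau_1}(1+n+m)$. ∎

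### E. Proof of Theorem 2

Let $\omega=3+2\sqrt2$, and let $\mathsf T_k$ be the usual Chebyshev polynomial. Then $\omega^k/2\le\mathsf T_k(3)\le\omega^k$.

*Upper bound.* Let $k$ be the largest even integer not exceeding $\Lambda/\ln\Lambda$, and let $\varphi(x)=\mathsf T_k(2x-1)$. Then $|\varphi|\le1$ on $[0,1]$ and $\varphi>0$ on $[-1,0]$. Define $\nu_l=\mathbb E[\mathbf 1_{y=l}\,\varphi(x)\mathbf 1_{x<0}]$. We have $\nu_1=e^\delta\nu_0$, and Nikolskii's inequality gives $\nu_l\ge c\omega^k/k^2$.

Split $\varphi\mathbf 1_{x<0}=\varphi-\varphi\mathbf 1_{x\ge0}$. The coefficients of $\varphi$ in the basis $T_\alpha$ are at most $C^k$. By the first inequality in (7), the noisy samples estimate the contribution of $\varphi$ without bias and with variance at most $C^k(1+44\sigma^2k)^k/m$. Since $k\ln k\le\Lambda-k\ln\ln\Lambda$, this is at most $1/(n+1)$ for large $\Lambda$.

The function $\varphi\mathbf 1_{x\ge0}$ is bounded by one. Summing it over the clean samples with label $l$ and dividing by $n+1$ estimates its contribution with mean squared error at most $1/(n+1)$.

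Truncate the resulting estimates $\hat\nu_l$ from below at $c\omega^k/k^2$, and set $\hat\delta=\ln(\hat\nu_1/\hat\nu_0)$. Then $\mathbb E(\hat\delta-\delta)^2\le Ck^4\omega^{-2k}/(n+1)$, which proves the upper bound.

*Lower bound.* Let $g(x)=\max(x,0)$, and let $k$ be the least integer with $k\ln(1+\sigma^2k)\ge\Lambda$. Then $k=(1+o(1))\Lambda/\ln\Lambda$ and $V(k)\le2(n+1)$. Fix $\eta\in(0,1)$, and put $\varepsilon=\omega^{-(1+\eta)k}$ and $A=2(n+1)/\varepsilon^2$.

Suppose that alternative (a) of Lemma 5 holds, so that $E_k(a)$ and $E_k(e^ga)$ are at most $\varepsilon$. The functions $(e^g-1)a$ and $(e^g-e^x)a$ vanish on $[-1,0]$ and $[0,1]$, respectively. By Taylor approximation of $e^x$, for large $k$ each is within $C\varepsilon$ in $L^1$ of a polynomial of degree at most $k'=k+\lceil\eta k/2\rceil$.

By Nikolskii's inequality, each such polynomial is bounded by $Ck^2\varepsilon$ on one half of $[-1,1]$. By Chebyshev's extremal inequality, its maximum on the whole interval is at most $\mathsf T_{k'}(3)$ times larger. Subtracting the two functions gives

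$$\|(e^x-1)a\|_1\le Ck^2\omega^{-\eta k/2}.$$

On the other hand, $a$ is within $\varepsilon$ in $L^1$ of a polynomial bounded by $Ck^2$. At least half of its $L^1$ mass therefore lies in $\{|x|\ge c/k^2\}$, so $\|(e^x-1)a\|_1\ge c/k^2$. This is a contradiction for large $k$.

Thus alternative (b) holds, and $R(\mathcal S)\ge c\,\omega^{-2(1+\eta)k}/(n+1)$. Letting $\eta\to0$ completes the proof. ∎

## References

[1] M. Boloursaz Mashhadi, M. Mahdavimoghadam, R. Tafazolli, and W. Saad, "Collaborative learning with a drone orchestrator," arXiv:2303.02266, 2023.

[2] M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, "A joint learning and communications framework for federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 20, 2021.

[3] L. Jiang, K. Meng, M. Temiz, and C. Masouros, "ISAC for AI: A trade-off framework across data acquisition and transfer in federated learning," arXiv:2605.11915, 2026.

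[4] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Distributed edge learning under imperfect data sensing," arXiv:2607.18649, 2026.

[5] M.-L. Taupin, "Semi-parametric estimation in the nonlinear structural errors-in-variables model," *Ann. Statist.*, vol. 29, pp. 66–93, 2001.

[6] C. Butucea and M.-L. Taupin, "New M-estimators in semi-parametric regression with errors in variables," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 44, pp. 393–421, 2008.

[7] A. Delaigle and A. Meister, "Nonparametric regression estimation in the heteroscedastic errors-in-variables problem," *J. Amer. Statist. Assoc.*, vol. 102, 2007.

[8] G. Daras, Y. Cherapanamjeri, and C. Daskalakis, "How much is a noisy image worth? Data scaling laws for ambient diffusion," arXiv:2411.02780, 2024.

[9] Y. Chaabouni and D. Gamarnik, "Price of quality: Sufficient conditions for sparse recovery using mixed-quality data," arXiv:2605.10713, 2026.

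[10] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beiträge Algebra Geom.*, vol. 43, 2002.

[11] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Statist. Theory Methods*, vol. 18, 1989.

[12] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[13] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.

[14] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[15] P. Koosis, *The Logarithmic Integral I*. Cambridge University Press, 1988.

[16] B. Jaye and M. Mitkovski, "Quantitative uniqueness properties for $L^2$ functions with fast decaying, or sparsely supported, Fourier transform," arXiv:1808.02149, 2018.
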